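# Competing Moral Geometries: Self-Enforcing Scales in Kantian Public Good Provision

Claude

*Autonomous unpublished manuscript*

## Abstract

Kantian equilibrium depends on the scale in which actions are measured. We study the meta-game in which each of a continuum of contributors to a public good picks her own scale, out of self-interest, before learning her type. Behavior follows the Kantian first-order condition, and a scale must prescribe a unique contribution to each type. Suppose that preferences are smooth and concave, that standard monotonicity and boundary conditions hold, and that willingness to pay starts at zero and has a strictly decreasing utility-weighted density. Then an equilibrium exists, in every equilibrium all agents adopt the same scale, and the allocation is Pareto efficient. With separable payoffs this scale is unique and explicit, and it earns at least the population average against any mixture of rival scales. With quasi-linear payoffs it is money itself. A community that measures in money then secures the first-best per capita surplus, even against large communities that publicly commit to other scales, and the Lindahl allocation is the only equilibrium outcome. The density condition is essentially necessary: with separable payoffs, no equilibrium with finitely many scales exists if the density increases anywhere. For quasi-linear payoffs and an arbitrary distribution of valuations, at least half of the externality is still internalized, and this constant is sharp.

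## 1. Introduction

A Kantian optimizer asks whether she would like everyone to multiply their actions by a common factor (Roemer, 2010, 2015, 2019). This test can restore efficiency in social dilemmas, but its verdict changes when actions are relabeled. Sher (2020) concluded that the theory needs a privileged way of measuring strategies, and Roemer (2020) replied that the choice of measure is part of the moral problem. This leaves open which measure will prevail, and whether efficiency survives when people may choose it to their own advantage.

Recent work by Sloev and Lianos gives reasons for doubt. Reparametrization can support any point of the Pareto frontier (2026b). Unequal agents have opposed interests over the scale (2026c), and two equally natural scales give different outcomes (2026e). Most directly, a Kantian who faces a Nash player can use her scale as a commitment device and, under strategic complements, support the Stackelberg outcome (2026d). That paper proposes, as an open direction, the meta-game in which all players are Kantian and each chooses a scale. We solve this meta-game for a class of public good economies.

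Each agent first chooses a scale, then learns her type, and then contributes what the Kantian test requires. A scale matters only through its *speed* $v(x)$, the rate at which a contribution $x$ grows when all measured contributions grow proportionally. Let $M$ be the distribution of contributions and $m$ the agent's marginal willingness to pay for the public good. Her first-order condition is

$$v(x)=m\int v\,dM .$$

She would like $v$ to be large at low contributions, since the test is then met early. But the same function applies to everybody else, so raising $v$ also raises the integral. Universality therefore acts as a budget: leniency toward some of her possible types must be paid for by strictness toward others. We consider scales that prescribe a unique contribution to each type.

We obtain four results. The first three assume that willingness to pay starts at zero and that its density, weighted by marginal utility, is strictly decreasing.

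First, for the general preferences of Section 2, an equilibrium exists, and every equilibrium has a common scale and is Pareto efficient (Theorem 1). Agreement on a scale, which the literature assumes, is thus a consequence of self-interest.

Second, for payoffs $\theta b(G)-c(x)$, where $G$ is the public good, the equilibrium speed is unique on the range of contributions, up to a constant factor:

$$v^*(x)=\frac{1}{c'(x)}\int_0^x c'(z)^2\,dz .$$

Its users earn at least the population average, whatever scales the others use. It takes over under imitation from any finite set of rival scales satisfying a monotonicity condition (Theorem 2).

Third, with quasi-linear payoffs $v^*$ is Roemer's original scale, money. In this case we let two or more large communities commit publicly to scales with increasing, unbounded speeds. Money guarantees the first-best per capita surplus, and the unique equilibrium allocation is Lindahl's (Theorem 3). The reason is that disagreement about the scale always produces *too much* of the public good, which benefits those who measure in money. The commitment advantage of Sloev and Lianos (2026d) therefore has an exact defense in this economy.

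Fourth, for quasi-linear payoffs and an arbitrary distribution of valuations, at least half of the externality is internalized. If the scales must also be independent of the currency unit, money is again selected (Theorem 4).

Several earlier ideas enter the analysis. The link between Kantian equilibrium in contributions and Lindahl cost sharing is known (Roemer and Silvestre, 2021), and Bilodeau and Gravel (2004) study Kantian maxims built on a given notion of morally equivalent contributions. What is new here is that the scale is derived. Evolutionary studies compare Kantian with Nash behavior (Curry and Roemer, 2012; Sloev and Lianos, 2026a) or degrees of morality (Alger and Weibull, 2013), whereas we let scales compete. Choice behind a veil of ignorance goes back to Harsanyi (1953). Laslier (2021) combines it with universalization, and Sloev and Lianos (2026c) suggest informally that it could affect the parametrization. Our budget logic is related to the linking of decisions in Jackson and Sonnenschein (2007), and our optimality argument resembles those for games whose strategies are distributions (Bell and Cover, 1980; Myerson, 1993).

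## 2. Model

There is a unit mass of agents with types $\theta\in[0,1]$. Types have distribution function $P$ and mean $\bar\theta$, and $E$ denotes expectation over $\theta$. Each agent contributes $x\ge0$. We write $M$ for the distribution of contributions and also for its distribution function. The public good is $G=\int x\,dM$. Throughout, $M$ has bounded support and $G>0$, which excludes the trivial profile at which nobody contributes.

Payoffs are $U(x,G,\theta)$. Let $\kappa=-U_x$ be the marginal cost of contributing and $m=U_G/\kappa$ the marginal willingness to pay.

(A1) Concavity. $U$ is $C^3$ on $[0,\infty)\times(0,\infty)\times[0,1]$ and concave in $(x,G)$, and $\kappa>0$.

(A2) Ordered types. $m(x,G,0)=0$, $m_\theta>0$, and $m_\theta$ is nonincreasing in $x$. Hence $m$ is nonincreasing in $x$.

(A3) Boundary behavior. For each $\theta>0$, $m(1,G,\theta)\to\infty$ as $G\to0$. Also $m(0,G,1)\to0$ as $G\to\infty$.

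(A4) Smooth distribution. $P$ has a density $p$ that is positive and $C^1$ on $(0,1)$.

These assumptions are maintained unless stated otherwise. The density of willingness to pay is $p/m_\theta$. Weighted by marginal utility, it becomes

$$\rho(x,G,\theta)=\kappa\,p/m_\theta .$$

Our key condition, invoked explicitly when needed, is the following.

(D) Decreasing density. $\rho$ is strictly decreasing in $\theta$ on $(0,1)$.

The economy is *separable* if $U=\theta b(G)-c(x)$, where $b$ and $c$ are $C^3$, $b'>0>b''$, $b'(0+)=\infty$, $b'(\infty)=0$, and $c$ is convex with $c'(0)>0$. Then (A1)–(A3) hold, and (D) says that $p$ is strictly decreasing. Truncated exponential and truncated half-normal valuations are examples. A separable economy is *quasi-linear* if $c(x)=x$.

## 3. Mixed Kantian Populations and Endogenous Scaling

### 3.1. Scales and the Kantian condition

A *scale* is a $C^2$ bijection $f$, with $f'>0$, from an open interval $I\subseteq(0,\infty)$ onto $(0,\infty)$. Its user asks whether she would like each positive contribution $z$ to be replaced by $f(af^{-1}(z))$. The *speed* of the scale is

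$$v(x)=yf'(y)\big|_{y=f^{-1}(x)} .$$

We require $v(0+)=0$ and set $v(0)=0$. In the notation of Sloev and Lianos (2026d), $v(x)=xg(x)$.

Conversely, every positive $C^1$ function $v$ on $(0,\infty)$ with $v(0+)=0$ is the speed of the scale given by $f^{-1}(x)=\exp\int_1^x dz/v(z)$. We therefore identify scales with speeds. The *natural scale* is $v(x)=x$.

By the chain rule, the right derivative of the agent's payoff at $a=1$ is

$$\kappa(x,G,\theta)\Big[m(x,G,\theta)\int v\,dM-v(x)\Big].\tag{3.1}$$

Multiplying $v$ by a constant does not affect the sign. Two scales *agree* on an interval if they are proportional there.

Relabeling the actions only permutes the menu of scales and leaves the available joint deviations unchanged. The allocations predicted below therefore do not depend on the labels.

### 3.2. Determinate scales

A scale is *determinate at $M$* if, for each $\theta>0$, there is $x(\theta)>0$ such that (3.1) is positive for $x<x(\theta)$ and negative for $x>x(\theta)$. The test then tells each type exactly what to give. We set $x(0)=0$ and call $x(\cdot)$ the *schedule*. When $G$ is fixed, we omit it from the notation.

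**Lemma 1 (Determinate scales).** *Normalize $\int v\,dM=1$. Then $v$ is determinate at $M$ if and only if there are $t>0$ and an increasing homeomorphism $\tau:[0,t]\to[0,1]$ such that*

$$v(x)=m(x,\tau(x))\ \text{ for }x\le t,\qquad v(x)>m(x,1)\ \text{ for }x>t.\tag{3.2}$$

*In that case the schedule is $\tau^{-1}$, and $\tau$ is $C^1$ on $(0,t)$.*

*Proof.* Under (3.2), expression (3.1) has the sign of $\theta-\tau(x)$ on $[0,t]$ and is negative beyond $t$.

Conversely, let $v$ be determinate and put $t=x(1)$. The schedule is strictly increasing because $m_\theta>0$. For $0<x<t$ we have $0<v(x)<m(x,1)$, so $v(x)=m(x,\theta)$ for a unique $\theta$, and then $x=x(\theta)$. The schedule is thus an increasing bijection onto $[0,t]$. Its inverse is $C^1$ on $(0,t)$ by the implicit function theorem. ■

Extend $\tau$ by $1$ beyond $t$. By Fubini's theorem, the expected payoff from $v$ is $W(v;M)=E\,U(0,G,\theta)-L$, where

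$$L=\int_0^\infty\int_{\tau(x)}^1\kappa(x,\theta)\,p(\theta)\,d\theta\,dx .\tag{3.3}$$

In a separable economy, put $\psi=c'v$ and call $v$ *proper* if $\psi$ is strictly increasing and unbounded. A proper scale is determinate at every $M$, with schedule

$$x(\theta)=\psi^{-1}(r\theta),\qquad r=b'(G)\int v\,dM.\tag{3.4}$$

### 3.3. Equilibrium concepts for the meta-game

A *population* is a finite list of groups with masses $\alpha_i>0$ summing to one and scales $v_i$. Types are distributed according to $P$ in each group.

1. **Outcome.** $M$ is an outcome if each $v_i$ is determinate at $M$ and $M=\sum_i\alpha_iN_i$, where $N_i$ is the distribution of $x_i(\theta)$. Like the stationary outcomes of Sloev and Lianos (2026d), this is a first-order notion.

2. **Scale equilibrium.** A population and one of its outcomes $M$ form a scale equilibrium if $W(v_i;M)\ge W(v;M)$ for every $i$ and every $v$ that is determinate at $M$. Here each individual chooses her own scale before learning her type.

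3. **Commitment equilibrium.** In a quasi-linear economy, $n\ge2$ communities with fixed masses $\alpha_i>0$ simultaneously and publicly choose proper scales for their members. An arbitrary *selection rule* assigns an outcome to each profile of scales. Each community maximizes its members' average payoff $W_i$. A commitment equilibrium is a pure Nash equilibrium of this game. Here the choosers are large and anticipate how everyone else will react.

### 3.4. Existence of outcomes

Fix proper scales $v_1,\dots,v_n$ in a separable economy. For masses $\alpha$ and $t\in(0,\infty)^n$, let $M$ be generated by the schedules $x_i(\theta)=\psi_i^{-1}(\theta\psi_i(t_i))$. By (3.4), $M$ is an outcome exactly when

$$H_i(\alpha,t):=\frac{b'(G)\int v_i\,dM}{\psi_i(t_i)}=1\quad\text{for all }i.\tag{3.5}$$

**Lemma 2 (Existence and compactness).** *Every population of proper scales has an outcome. The solutions $(\alpha,t)$ of (3.5), with $\alpha$ in the closed simplex, form a compact set. Assumption (A4) is not needed: any type distributions on $[0,1]$ with positive means will do, even if they differ across groups.*

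*Proof.* Let $T\ge\max_jt_j$, and let $\bar\theta_i$ be the mean type in group $i$. Counting only group $i$ in the integral gives the first bound below. The inequality $M([G/2,T])\ge G/(2T)$ gives the second:

$$H_i\ge\frac{b'(G)\,\alpha_i\bar\theta_i}{c'(t_i)},\qquad H_i\ge\frac{b'(G)\,G\,\psi_i(G/2)}{2T\,c'(T)\,\psi_i(t_i)}.\tag{3.6}$$

If $t_i=\max_jt_j$, Markov's inequality gives, for every $B>0$,

$$H_i\le\frac{b'(G)}{c'(0)}\min\Big\{1,\ \frac{\psi_i(B)}{\psi_i(t_i)}+\frac GB\Big\}.\tag{3.7}$$

Fix positive masses and consider the box $[\eta,T]^n$. On the face $t_i=T$ we have $G\ge\alpha_iEx_i$, which tends to infinity with $T$. So (3.7) gives $H_i<1$ on that face once $T$ is large.

Next choose $G_0$ with $b'(G_0)\alpha_i\bar\theta_i>c'(T)$ for all $i$. If $G\le G_0$, the first bound in (3.6) gives $H_i>1$. If $G_0<G\le T$, the second gives $H_i>1$ on the face $t_i=\eta$, for small $\eta$. By the Poincaré–Miranda theorem, a continuous map with these signs on opposite faces solves (3.5) somewhere in the box.

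For compactness, take any solution. By (3.7), $b'(G)\ge c'(0)$, so $G$ is bounded above. A group of mass at least $1/n$ then has bounded $t_i$, and the first bound in (3.6) keeps $G$ away from zero. Now (3.7) with a large $B$ bounds $\max_jt_j$, and the second bound in (3.6) keeps every $t_i$ away from zero. These bounds are uniform in $\alpha$, and $H$ is continuous. ■

## 4. Results: Agreement versus Disagreement

We begin with the conditions that an optimal scale must satisfy. In Lemma 3 and Theorem 1, all scales are normalized as in Lemma 1.

**Lemma 3 (Optimal scales).** *In a scale equilibrium, each group $i$ has a number $\lambda_i>0$ such that, on $(0,t_i)$,*

$$\rho(x,\tau_i(x))\,dx=\lambda_i\,dM(x)\qquad\text{and}\qquad\rho_\theta(x,\tau_i(x))\le0.\tag{4.1}$$

*Proof.* Drop the index $i$. For $h\in C_c^\infty(0,1)$ small in the $C^1$ norm, put $\tau_h=\tau+h\circ\tau$. Let $v_h(x)=m(x,\tau_h(x))$ on $[0,t]$ and $v_h=v$ elsewhere. Write $K(h)=\int v_h\,dM$, and let $L(h)$ be (3.3) evaluated at $\tau_h$. If $K(h)=1$, then $v_h$ is determinate by Lemma 1, and optimality gives $L(h)\ge L(0)$.

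The derivatives at zero are

$$K'(0)h=\int h(\tau)\,m_\theta\,dM,\qquad L'(0)h=-\int h(\tau)\,\kappa p\,dx .$$

Fix a nonzero $h_0\ge0$. Since $M$ charges every subinterval of $(0,t)$, we have $K'(0)h_0>0>L'(0)h_0$. Put $\lambda=-L'(0)h_0/K'(0)h_0$. Lagrange's rule on the span of $h_0$ and $h$ gives $L'(0)h+\lambda K'(0)h=0$ for every $h$. As $\tau$ is a homeomorphism, this is the first part of (4.1). It implies

$$L(h)-L(0)+\lambda\big(K(h)-1\big)=\int_0^t\int_{\tau(x)}^{\tau_h(x)}m_\theta(x,\theta)\big[\rho(x,\tau(x))-\rho(x,\theta)\big]\,d\theta\,dx .$$

Suppose $\rho_\theta>0$ at some point $(x_0,\tau(x_0))$. Then the right side is negative for every small nonzero $h$ supported near $\tau(x_0)$. Take two nonnegative bumps $h_1,h_2$ with disjoint supports near that point. By the implicit function theorem, there are arbitrarily small $\varepsilon,\delta>0$ with $K(\varepsilon h_1-\delta h_2)=1$. This deviation lowers $L$, a contradiction. ■

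### 4.1. General preferences

**Theorem 1 (Self-enforcing agreement).** *Under (A1)–(A4) and (D), a scale equilibrium exists. In every scale equilibrium, all groups have the same schedule, their scales agree on the range of contributions, and the allocation is Pareto efficient. The equilibrium schedules are exactly the solutions, for some $\lambda>0$ and $G>0$, of*

$$x'(\theta)=\lambda\,\frac{m_\theta}{\kappa}\big(x(\theta),G,\theta\big),\quad x(0)=0,\quad E\,x(\theta)=G,\quad E\,m(x(\theta),G,\theta)=1.\tag{4.2}$$

*Proof.*

*Agreement.* Let group $j$ have the largest $t_j$, so that $M$ is supported on $[0,t_j]$. For any group $i$, Lemma 3 and continuity give

$$\rho(x,\tau_i(x))/\lambda_i=\rho(x,\tau_j(x))/\lambda_j\quad\text{on }(0,t_i).$$

If $\lambda_i<\lambda_j$, then (D) gives $\tau_i>\tau_j$ on $(0,t_i)$. By (3.2), $v_i>v_j$ there and $v_i\ge v_j$ on $[t_i,t_j]$. This contradicts $\int v_i\,dM=\int v_j\,dM$.

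If $\lambda_i>\lambda_j$, then $\tau_i<\tau_j$ on $(0,t_i)$. This forces $t_i=t_j$ and $v_i<v_j$ on $(0,t_j)$, again a contradiction.

So $\lambda_i=\lambda_j$, $\tau_i=\tau_j$, and the scales agree on $[0,t_j]$.

*Necessity of (4.2).* With a common schedule, $M=P\circ\tau$, and (4.1) reads $\kappa=\lambda m_\theta\tau'$. This is the differential equation. The last equation in (4.2) is the normalization $\int v\,dM=1$.

*Efficiency.* Suppose that contributions $\tilde x$, with mean $\tilde G$, make almost everyone weakly better off and a positive mass strictly better off. By concavity, $m\cdot(\tilde G-G)\ge\tilde x-x$, with strict inequality on a positive mass. Integrating and using $Em=1$ gives $\tilde G-G>\tilde G-G$, which is impossible.

*Sufficiency of (4.2).* Take a solution, with inverse $\tau$ on $[0,t]$ and contribution distribution $M$. Define $v(x)=m(x,\tau(x))$ on $[0,t]$, and

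$$v(x)=m(x,1)+m_\theta(t,1)\,\tau'(t)\,(x-t)\quad\text{for }x>t .$$

This speed is $C^1$ and satisfies $\int v\,dM=1$, so it is determinate at $M$. Moreover, $\lambda\,dM=\rho(x,\tau(x))\,dx$.

Let $\tilde v$ be another normalized determinate scale, with inverse schedule $\tilde\tau$ and loss $\tilde L$. Since $\kappa p=m_\theta\rho$ and $\rho$ is nonincreasing in $\theta$,

$$\tilde L-L\ \ge\ -\int_0^t\int_{\tau(x)}^{\tilde\tau(x)}m_\theta\,\rho\,d\theta\,dx\ \ge\ -\lambda\int\big[m(x,\tilde\tau(x))-v(x)\big]\,dM .$$

The last expression is nonnegative, because $m(x,\tilde\tau(x))\le\tilde v(x)$ and both scales integrate to one. So $v$ is optimal.

*Existence.* The function $m_\theta/\kappa$ is positive, $C^1$ and nonincreasing in $x$. For each $(\lambda,G)$, the initial value problem in (4.2) therefore has a unique solution on $[0,1]$, which depends continuously on $(\lambda,G)$. At each $\theta>0$, this solution increases strictly from $0$ to $\infty$ as $\lambda$ does. Hence there is a unique, continuous $\lambda(G)$ for which $Ex=G$.

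Let $S(G)$ be the resulting value of $Em$. Then $S(G)\le m(0,G,1)$, which tends to zero as $G\to\infty$. For small $G$, Markov's inequality gives $x(1/2)\le1$. Consequently

$$S(G)\ge\big(P(1/2)-P(1/4)\big)\,m(1,G,1/4)\to\infty\quad\text{as }G\to0 .$$

By continuity, $S(G)=1$ for some $G$. ■

*Remark.* The speed just constructed is bounded by a multiple of $x$. Its scale therefore has domain $(0,\infty)$ and extends by $f(0)=0$, as Sloev and Lianos (2026d) require.

### 4.2. Separable payoffs: an unbeatable scale

In a separable economy define

$$\Phi(x)=\int_0^xc'(z)^2\,dz,\qquad v^*=\Phi/c' .$$

The scale $v^*$ is proper. The differential equation in (4.2) integrates to $x(\theta)=\Phi^{-1}(r\theta)$ for some $r>0$, and the remaining conditions become

$$b'\big(E\,x(\theta)\big)\;E\big[\theta/c'(x(\theta))\big]=1.\tag{4.3}$$

The left side is strictly decreasing in $r$. So (4.2) determines exactly one schedule, which we call $x^*$.

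**Corollary 1 (The canonical scale).** *In a separable economy, a scale equilibrium exists if and only if $p$ is nonincreasing. If $p$ is strictly decreasing, then in every scale equilibrium the schedule is $x^*$ and all scales agree with $v^*$ on $[0,x^*(1)]$.*

*Proof.* Here $\rho=c'^2p/b'$. Necessity follows from the second part of (4.1). The sufficiency and existence steps of Theorem 1 need only that $\rho$ be nonincreasing. The last claim follows from Theorem 1 and (3.2), since $\tau$ is proportional to $\Phi$. ■

The next lemma concerns arbitrary populations, in equilibrium or not.

**Lemma 4 (Disagreement inequality).** *Let the economy be separable and $p$ strictly decreasing. For an outcome $M$ of any population, put $X(\theta)=M^{-1}(P(\theta))$. Then*

$$b'(G)\,E\big[\theta/c'(X(\theta))\big]\le1,$$

*with equality if and only if all groups have the same schedule.*

*Proof.* The quantile function $Q=P^{-1}$ is strictly convex, and $\tau_i=Q\circ N_i$. By Lemma 1, the normalized scales satisfy $v_i\ge b'(G)\,Q(N_i)/c'$. Integrate against $M$, average over groups, and apply Jensen's inequality:

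$$1\ \ge\ b'(G)\int\frac{\sum_i\alpha_iQ(N_i)}{c'}\,dM\ \ge\ b'(G)\int\frac{Q(M)}{c'}\,dM\ =\ b'(G)\,E\frac{\theta}{c'(X)} .$$

Equality forces $N_i=M$ almost everywhere with respect to $M$. By continuity this holds on the support of $M$, which is an interval, so the schedules coincide. If they do coincide, both inequalities are equalities. ■

Following Hamilton (1967), we may call a scale with property (a) below unbeatable.

**Theorem 2 (Unbeatability and global convergence).** *Let the economy be separable and $p$ strictly decreasing.*

*(a) At every outcome $M$ of every population, $W(v^*;M)\ge\sum_i\alpha_iW(v_i;M)$. If $v^*$ is in the population, equality holds only when every group has schedule $x^*$.*

*(b) Let $v_0=v^*$, and let $v_1,\dots,v_n$ be proper scales, none of which agrees with $v^*$ on $[0,x^*(1)]$. Consider any absolutely continuous path of masses satisfying the replicator equation*

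$$\dot\alpha_i=\alpha_i\Big(W(v_i;M)-\sum_j\alpha_jW(v_j;M)\Big)$$

*almost everywhere, where at each date $M$ is any outcome of the current population. If $\alpha_0$ is initially positive, then $\alpha_0\to1$ and the schedule of group $0$ converges to $x^*$.*

*Proof.* (a) Convexity of $c$ gives, for all $x,y\ge0$,

$$\Phi(y)-\Phi(x)-c'(x)\big(c(y)-c(x)\big)=\int_x^yc'(z)\big(c'(z)-c'(x)\big)\,dz\ge0 .$$

By (3.4), a user of $v^*$ contributes $y(\theta)=\Phi^{-1}(r\theta)$, where $r=b'(G)\,E[\Phi(X)/c'(X)]$. Therefore

$$E\big[c(y)-c(X)\big]\le E\,\frac{r\theta-\Phi(X)}{c'(X)}=r\Big(E\frac{\theta}{c'(X)}-\frac1{b'(G)}\Big)\le0$$

by Lemma 4. Every group has the same expected benefit $\bar\theta b(G)$, and $Ec(X)$ is the average cost in the population. This proves the inequality.

If equality holds and $v^*$ is present, Lemma 4 shows that all groups have schedule $y$ and that $y$ satisfies (4.3). Hence $y=x^*$.

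(b) Let $\Delta(\alpha,t)$ be the payoff of $v^*$ minus the average payoff. It is continuous on the compact set of Lemma 2, and it is nonnegative by (a). By (3.4), a proper scale with schedule $x^*$ agrees with $v^*$ on $[0,x^*(1)]$. So $\Delta>0$ whenever $0<\alpha_0<1$.

Since $\dot\alpha_0=\alpha_0\Delta$, the mass $\alpha_0$ is nondecreasing. If its limit were below one, compactness would bound $\Delta$ away from zero along the path, which is impossible. At $\alpha_0=1$ the only schedule for group $0$ is $x^*$. Compactness then gives convergence of the schedule. ■

**Example 1 (Abatement).** Sloev and Lianos (2026e) use an exponential abatement cost to contrast two scales, physical abatement and expenditure. Let all agents have $c(x)=e^x-1$. The two speeds are then $x$ and $1-e^{-x}$. With a strictly decreasing density of valuations, neither is an equilibrium. The canonical speed is $v^*(x)=\sinh x$, so agents apply the proportional test to $\tanh(x/2)$. This scale does not depend on $b$ or on $P$.

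### 4.3. Public commitment: the natural scale and the Lindahl allocation

Now let $c(x)=x$. Then $v^*$ is the natural scale, and a scale is proper when its speed is strictly increasing and unbounded. Define the efficient level $G^*$, the first-best per capita surplus $W^*$, and the Lindahl schedule $x^L$ by

$$\bar\theta b'(G^*)=1,\qquad W^*=\bar\theta b(G^*)-G^*,\qquad x^L(\theta)=\theta G^*/\bar\theta .$$

For strictly decreasing $p$, Lemma 4 says that

$$G\ge G^*\ \text{ at every outcome, with equality if and only if all schedules coincide.}\tag{4.4}$$

**Theorem 3 (The natural scale is self-enforcing).** *Consider the commitment game in a quasi-linear economy, with any $n\ge2$, any positive masses, and any selection rule.*

*(a) If $p$ is strictly decreasing, a community that chooses the natural scale obtains at least $W^*$, whatever the others choose.*

*(b) If $p$ is strictly decreasing, the natural profile is a commitment equilibrium, and no coalition can raise its total payoff by deviating. In every commitment equilibrium, all scales agree with the natural one on $[0,x^L(1)]$, and the allocation is $x^L$.*

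*(c) If $p'>0$ somewhere, the natural profile is not a commitment equilibrium.*

*Proof.* (a) By (3.4), users of the natural scale contribute $\theta Gb'(G)$. Their average payoff is

$$w(G)=\bar\theta\big(b(G)-Gb'(G)\big).$$

We have $w'(G)=-\bar\theta Gb''(G)>0$ and $w(G^*)=W^*$. Now apply (4.4).

(b) At every outcome,

$$\sum_i\alpha_iW_i=\bar\theta b(G)-G\le W^*,\tag{4.5}$$

with equality only at $G^*$. Under the natural profile everybody therefore gets $W^*$. After any deviation, the communities that keep the natural scale still get at least $W^*$. By (4.5), the deviators get at most $W^*$ on average.

Now take any equilibrium. By (a) and (4.5), all payoffs equal $W^*$ and $G=G^*$. Let community $i$ switch to the natural scale. It cannot gain, so $G=G^*$ after the switch as well. By (4.4), every community then has the schedule of community $i$, which is $x^L$. By (3.4), every $v_j$ with $j\ne i$ is therefore linear on $[0,x^L(1)]$. Since $i$ was arbitrary and $n\ge2$, this holds for all $j$.

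On the equilibrium path, (4.4) gives a common schedule of the form $v_1^{-1}(r\theta)$ with mean $G^*$. The mean is strictly increasing in $r$, and $x^L$ has this form and this mean. So the schedule is $x^L$.

(c) Choose a nonzero $h\in C_c^\infty(0,1)$, supported where $p'>0$, with $Eh=0$. Put $\sigma^*=G^*b'(G^*)$. Let a community of mass $\alpha$ deviate to

$$v(x)=x+\varepsilon\sigma^*h(x/\sigma^*).$$

Take any resulting outcome. All estimates below are uniform over outcomes as $\varepsilon\to0$.

The other communities contribute $\sigma\theta$, where $\sigma=Gb'(G)$. Let $r=b'(G)\int v\,dM$ and $\gamma(\theta)=v(\sigma\theta)/r$. The deviators contribute $\sigma\gamma^{-1}(\theta)$. Writing $k=1/b'(G)$, the definitions of $\sigma$ and $r$ give

$$k-\bar\theta=\alpha\,(E\gamma^{-1}-\bar\theta)=(1-\alpha)(E\gamma-\bar\theta)=\alpha(1-\alpha)\,E[\gamma+\gamma^{-1}-2\theta].\tag{4.6}$$

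Since $v(x)/x=1+O(\varepsilon)$ uniformly,

$$E\gamma=(\sigma/r)\,\bar\theta\,(1+O(\varepsilon)),\qquad E\gamma^{-1}=(r/\sigma)\,\bar\theta\,(1+O(\varepsilon)).$$

By (4.6), these two numbers lie on the same side of $\bar\theta$. Hence $\sigma/r=1+O(\varepsilon)$. It follows that $k=\bar\theta+O(\varepsilon)$, $G=G^*+O(\varepsilon)$ and $\sigma=\sigma^*+O(\varepsilon)$.

Thus $\gamma(\theta)=\theta+\varepsilon u(\theta)$, where $u(\theta)=d\theta+h(\theta)+O(\varepsilon)$ in $C^2[0,2]$ and the number $d$ is bounded. Expanding the inverse gives

$$E[\gamma+\gamma^{-1}-2\theta]=\varepsilon^2E[uu']+O(\varepsilon^3).$$

Then (4.6) gives $Eu=O(\varepsilon)$, and so $d=O(\varepsilon)$. Consequently

$$E[uu']=-\tfrac12\int h^2p'\,d\theta+O(\varepsilon)<0 .$$

For small $\varepsilon$, therefore, $G$ is slightly below $G^*$. The deviators' total payoff is $\bar\theta b(G)-G-(1-\alpha)w(G)$. At $G^*$ this expression equals $\alpha W^*$ and has derivative $-(1-\alpha)w'(G^*)<0$. The deviation is profitable. ■

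*Remark.* Under the natural scale, the Kantian objective $\theta b(aG)-ax$ is concave in $a$. The selected allocation is therefore a global multiplicative Kantian equilibrium. The guarantee in (a) covers all stationary outcomes, and in particular all local and global equilibria.

Neither the continuum nor exactly equal type distributions are essential for the guarantee.

**Proposition 1 (Finite communities).** *Let the economy be quasi-linear and $p$ nonincreasing. Suppose that community $i$ has its own distribution of valuations on $[0,1]$, possibly that of a finite membership, and that its quantile function $Q_i$ is uniformly within $\delta$ of $Q=P^{-1}$. As $\delta\to0$, the natural scale guarantees $W^*-O(\delta)$. Community $i$ can gain at most $O(\delta/\alpha_i)$ by deviating from the natural profile, and every commitment equilibrium has per capita surplus $W^*+O(\delta)$.*

*Proof.* With finitely many agents, $M$ is the empirical distribution, and (3.4) is still the exact Kantian first-order condition. For every $x$,

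$$v_i(x)/r_i\ge Q_i(N_i(x))\ge Q(N_i(x))-\delta,$$

where $Q_i(0)=0$. Integrate, average over communities, and use Jensen's inequality together with $M(M^{-1}(q))\ge q$. This gives

$$1/b'(G)\ge\int Q(M)\,dM-\delta\ge\bar\theta-\delta .$$

A community with the natural scale earns $\bar\theta_i(b(G)-Gb'(G))$, where $|\bar\theta_i-\bar\theta|\le\delta$. This is at least $W^*-O(\delta)$. Per capita surplus never exceeds $W^*+O(\delta)$. The remaining claims follow as in Theorem 3(b). ■

For independently sampled members, $\delta\to0$ almost surely as the communities grow, by the Glivenko–Cantelli theorem.

### 4.4. Beyond decreasing densities

We now drop (A4). Efficiency requires $\bar\theta b'(G)=1$, so the number $1/(\bar\theta b'(G))$ measures the share of the externality that is internalized.

**Theorem 4 (Arbitrary distributions).** *Let the economy be quasi-linear, and let $P$ be any distribution on $[0,1]$ with $\bar\theta>0$.*

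*(a) Every outcome of a population of proper scales satisfies*

$$\frac1{\bar\theta b'(G)}\ \ge\ \frac{1+\sum_i\alpha_i^2}{2}\ >\ \frac12 .$$

*For $n\ge2$ equal masses, the first bound cannot be improved over all distributions and scales.*

*(b) Suppose that only the speeds $v(x)=x^\beta$, $\beta>0$, are available, and that the support of $P$ contains two positive points. Then the conclusions of Theorem 2 and of Theorem 3(a) and (b) hold.*

The speeds in (b) are exactly those that are unchanged, up to a constant factor, by a change of currency unit.

*Proof.* Put $k=1/b'(G)$. By (3.4),

$$k=\sum_j\alpha_j\,E\big[v_i(x_j(\theta))/r_i\big]\quad\text{for each }i,\qquad v_i(x_i(\theta))/r_i=\theta.\tag{4.7}$$

(a) Since $v_i$ is increasing, $v_i(x_j(\theta))/r_i\ge\theta\,\mathbf 1\{x_j(\theta)\ge x_i(\theta)\}$. Average (4.7) over $i$, and use

$$\sum_{i,j}\alpha_i\alpha_j\mathbf 1\{x_j\ge x_i\}\ge\Big(1+\sum_i\alpha_i^2\Big)\Big/2 .$$

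This proves the bound.

For sharpness, let the valuations be $\delta$ and $1$, with probabilities $1/(1+\delta)$ and $\delta/(1+\delta)$. Assign contribution $y_i$ to the low type of group $i$ and $z_i$ to its high type, where

$$0<y_1<\dots<y_n<z_n<\dots<z_1 .$$

Consider proper scales with $v_i(y_i)=\delta$ and $v_i(z_i)=1$. The possible values of $\int v_i\,dM$ form an interval whose infimum is

$$\frac{\bar\theta}{2}\Big(1+\frac1n+\delta\,\frac{n-i}{n}\Big).$$

Its supremum is infinite for $i>1$ and at least $(n-1)/(n(1+\delta))$ for $i=1$. For small $\delta$, we can therefore make every integral equal to $k=\frac{\bar\theta}{2}(1+\frac1n+\delta)$.

Multiply all the contributions by a common factor, adjusting the scales accordingly, so that $b'(G)=1/k$. The result is an outcome with $r_i=1$ for all $i$. Now let $\delta\to0$.

(b) For power speeds, $v_i(x_j)/r_i=\theta\,(x_j/x_i)^{\beta_i}$ whenever $\theta>0$. Since $(z^\beta-1)/\beta\ge\ln z$, equation (4.7) gives

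$$\frac{k-\bar\theta}{\beta_i}\ \ge\ \sum_j\alpha_j\,E\big[\theta\ln(x_j/x_i)\big].$$

Multiply by $\alpha_i$ and sum over $i$. The right side vanishes by antisymmetry, so $k\ge\bar\theta$. Equality holds exactly when the schedules coincide at almost all positive valuations. With two such valuations in the support, the exponents and hence the whole schedules then coincide.

This is (4.4). For linear cost, the proofs of Theorem 2 and of Theorem 3(a) and (b) use the assumptions on $p$ only through (4.4). ■

## 5. Discussion

Theorem 1 and Corollary 1 give a positive answer to Sher's question for the economies considered. No privileged measure has to be supplied from outside, because the primitives single one out. When sacrifice and impact are proportional, it is the measure Roemer used. When they are not, as in Example 1, it may be neither of the two obvious candidates.

Three features of the model are needed, and each has a clear role.

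- *Universality.* If an agent could multiply the speed applied to herself without changing the speed applied to others, she could drive her contribution to zero. Sloev and Lianos (2026d) view a common scale as a limit on strategic flexibility. Here that limit is what protects efficiency.
- *Timing.* An agent who already knew her interior type could use the perturbation in Lemma 3, with a positive bump at that type and a negative bump elsewhere. She would lower her contribution at no cost. Scales must therefore be chosen in advance, or spread through groups of similar composition.
- *Determinacy.* A tall, narrow spike in the speed creates an extra root of (3.1) at a tiny contribution while hardly changing $\int v\,dM$. An agent who could pick among roots would free ride.

The analysis also has limits. Outside the quasi-linear case, the equilibrium satisfies the Kantian first-order condition, but we do not claim the second-order condition; the efficiency proof does not need it. When the density increases somewhere, we have not determined whether an equilibrium with infinitely many scales exists. Theorem 4(a) is a bound on outcomes and does not assert that an equilibrium exists. The results concern public goods and do not cover Cournot or Bertrand competition.

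Finally, we explain which scale Kantians adopt, not why they are Kantian. A fixed share of Nash optimizers is easily added to the separable model with a continuum of agents. They contribute nothing, and since $v(0)=0$ their presence only rescales the argument of $b$. The results then hold among the Kantians.

## 6. Conclusion

The freedom to choose a scale appears to leave Kantian equilibrium both indeterminate and open to manipulation. In public good economies with a decreasing density of willingness to pay, giving that freedom to everyone removes both problems, provided scales are chosen before types are known and prescribe unique actions. Self-interested agents then agree on a scale and reach an efficient allocation. With separable payoffs the scale is unique, and with quasi-linear payoffs it is money, the allocation is Lindahl's, and no community can do better by committing to another geometry.
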